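# Observed Covering Numbers Behave Like Test Errors: Sharp Sample Based Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Williamson, Shawe-Taylor, Schölkopf and Smola showed that a classifier with margin $\gamma$ on $m$ examples has error of order $(U/m)\log^2 m$, where $2^U$ is the covering number of the function class on the training sample at scale $\gamma/8$. We determine the sharp form of their theorem. The covering number can be measured at scale $\gamma/2$, and the error then obeys the same confidence bound as that of a fixed classifier which has made $U$ mistakes on $m$ test points, up to a factor polynomial in $m$ in the failure probability. At fixed confidence the error is at most $\big(U+(1+o(1))\sqrt{U\ln U}\big)/m$, simultaneously for all margins. The scale, the tail exponent and both terms of this expansion are optimal. As an application we bound the error of kernel classifiers in terms of the spectrum of the Gram matrix.

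**Index Terms:** VC learning theory, covering numbers, margin bounds, traces of set systems, support vector machines.

## 1 Introduction

A function class can be rich in the worst case and simple on the data actually received. A sample based bound exploits this by measuring the class on the training points alone. The main theorem of Williamson, Shawe-Taylor, Schölkopf and Smola [20] is a bound of this kind for large margin classifiers. It is expressed in terms of $U$, the binary logarithm of one observed $\ell_\infty$ covering number. The proof converts the covering number to a fat-shattering dimension and back, which costs two logarithmic factors and a constant factor in the scale.

For binary valued classes the logarithmic factors are known to be unnecessary. Boucheron, Lugosi and Massart [6] proved that the logarithm of the observed number of dichotomies is concentrated. This leads to bounds of order $U/m$, with large constants, as in Lugosi and Wegkamp [17]. For real valued classes, Antos *et al.* [4] gave bounds in terms of the observed fat-shattering dimension, which still carry logarithmic factors.

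Later results use other information. Local Rademacher bounds [5] do not rest on a single covering number, and the covering number bounds of Cortes, Mohri and Suresh [11] involve an expectation over a double sample. Aiyer *et al.* [1] and Alon *et al.* [3] recently established uniform convergence at the optimal scale, in terms of the fat-shattering dimension on the whole domain. Bounds of optimal order are also known for large margin halfspaces [16] and for the maximal margin hyperplane [14].

Our main result is Theorem 4.5. Roughly speaking, it says that $U$, measured at half the margin, can be inserted in the test set bound [15] in place of the number of test errors. In particular the leading term is $U/m$, with constant one. For real valued classes we know of no earlier bound in terms of a single observed covering number that has even the right order. The constant and the tail exponent appear to be new for binary classes too. Section 5 gives matching lower bounds.

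Two earlier results suggest such a statement. Vapnik's theorem on potential nonfalsifiability [19] concerns a fixed binary class whose entropy per example tends to $c>0$. It finds a set of probability $c$ on which almost every sample is shattered. Campi and Garatti [9] showed that, for suitable compression schemes, the size of the compressed sample divided by $m$ estimates the risk.

The proof does not require covering numbers to concentrate. In Section 3 we introduce a smaller quantity to which the inequality of [6] applies, and we prove a counting theorem for set systems. In Section 4 we adjoin ghost points that are all misclassified and count the ways of deleting them. That device is taken from Hanneke and Kontorovich [14], and related moment arguments appear in [8, 21]. We sum over all numbers of ghost points within a sample of Poisson size, which avoids any loss in the constant. Section 6 applies the result to kernel classifiers.

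## 2 Background Results

Let $P$ be a distribution on $X\times\{-1,1\}$ and let $\mathcal F$ be a nonempty class of real valued functions on $X$. A *sample* is a finite, possibly empty, sequence $\mathbf z=((x_1,y_1),\dots,(x_n,y_n))$, with inputs $\mathbf x=(x_1,\dots,x_n)$. For $T\subseteq[n]=\{1,\dots,n\}$ we write $\mathbf z_{-T}$ for the sample with the points indexed by $T$ removed. Logarithms written $\log$ have base 2.

The *error* of $f$ is $\mathrm{er}_P(f)=P\{yf(x)\le0\}$, so ties count as mistakes. We say that $f$ *clears* $\gamma\ge0$ on $\mathbf z$ if $y_if(x_i)>\gamma$ for all $i$. A fixed threshold $\theta$ can be subtracted from every function without changing any covering number, so nothing is lost by thresholding at zero.

As is customary, we assume that sets of samples defined by quantifying over $\mathcal F$ are measurable. This is automatic for countable classes of measurable functions. It also holds, after completion, when $X$ is standard Borel and $\mathcal F$ has a jointly Borel parametrization by a standard Borel space. We need neither boundedness of $\mathcal F$ nor the compactness condition called sturdiness in [20].

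**Definition 2.1 (Observed Covering Numbers)** *For $r\ge0$, $\mathcal N(r,\mathcal F,\mathbf x)$ is the least size of a set $C\subseteq\mathbb R^n$ such that every $f\in\mathcal F$ has some $c\in C$ with $\max_i|f(x_i)-c_i|\le r$.*

The result to be improved reads as follows in this notation.

**Theorem 2.2 (Williamson et al. [20, Theorem 4.4])** *Let $\mathcal F$ be sturdy and let the labels be given by a target function. With probability at least $1-\delta$ over $\mathbf z\sim P^m$, whenever $f\in\mathcal F$ clears $\gamma>0$, the classifier obtained by thresholding $f$ has error at most*
$$\frac2m\left(U\Big(1+\alpha\log\frac{5em}U\,\log(17m)\Big)+\log\frac{16m}\delta\right),$$
*where $U=\lfloor\log\mathcal N(\gamma/8,\mathcal F,\mathbf x)\rfloor$ and $\alpha=3.08\,(1+U^{-1}\ln(2/\delta))$.*

**Definition 2.3 (Test Set Bound)** *Let $\mathrm{kl}(q\|\epsilon)=q\ln\frac q\epsilon+(1-q)\ln\frac{1-q}{1-\epsilon}$. For $0\le q<1$ and $c>0$, let $\overline{\mathrm{kl}}(q,c)$ be the unique $\epsilon\in(q,1)$ with $\mathrm{kl}(q\|\epsilon)=c$. For $q\ge1$ put $\overline{\mathrm{kl}}(q,c)=1$.*

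If a fixed classifier makes $U$ mistakes on $m$ test points, its error is at most $\overline{\mathrm{kl}}\big(\frac Um,\frac1m\ln\frac1\delta\big)$ with confidence $1-\delta$ [15].

We quote two inequalities. The first is Han's inequality [7, Theorem 4.1] applied to a uniform distribution.

**Lemma 2.4 (Han)** *Let $\mathcal G$ be a nonempty family of subsets of a finite set $I$, and let $\mathcal G_i=\{T\setminus\{i\}:T\in\mathcal G\}$. Then $\sum_{i\in I}(\log|\mathcal G|-\log|\mathcal G_i|)\le\log|\mathcal G|$.*

**Theorem 2.5 (Self-Bounding Functions [6], [7, Theorem 6.12])** *Let $Z\ge0$ be a function of finitely many independent variables, and for each $i$ let $Z_i$ be a function of all but the $i$th. Suppose that $0\le Z-Z_i\le1$ for all $i$ and $\sum_i(Z-Z_i)\le Z$. Then $\mathbb E a^Z\le e^{(a-1)\mathbb EZ}$ for every $a>0$.*

A *Poisson sample of intensity $\tau$*, written $\Pi$, has length $n$ with probability $\pi_n=e^{-\tau}\tau^n/n!$. Given its length $n$, it has law $P^n$. Since $\pi_{n+k}\binom{n+k}k=\pi_n\tau^k/k!$, we have
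$$\sum_{k\ge0}\pi_{n+k}\binom{n+k}k s^k=\pi_ne^{\tau s}.\tag{1}$$

## 3 Counting Error Patterns

We count the sets of mistakes that a function can make while keeping a margin on the remaining points. This amounts to viewing $\mathcal F$ as a partial concept class in the sense of [2]. Adding a point can destroy such patterns, so we maximize over subsamples.

**Definition 3.1 (Pattern Entropy)** *Let $\mathbf z$ have length $n$, and let $\gamma\ge0$ and $T\subseteq I\subseteq[n]$. We call $T$ a $\gamma$-pattern on $I$ if some $f\in\mathcal F$ satisfies*
$$y_if(x_i)\le0\quad(i\in T),\qquad y_if(x_i)>\gamma\quad(i\in I\setminus T).$$
*The pattern entropy $V_\gamma(\mathbf z)$ is the logarithm of the largest number of $\gamma$-patterns on any one set $I\subseteq[n]$.*

The empty set carries exactly one pattern, so $0\le V_\gamma(\mathbf z)\le n$.

**Lemma 3.2 (Properties of the Pattern Entropy)** *For every sample $\mathbf z$ the following hold.*

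1. *$V_\gamma(\mathbf z)\le\log\mathcal N(\gamma/2,\mathcal F,\mathbf x)$.*
2. *$V_\gamma(\mathbf z)$ is nonincreasing and right continuous in $\gamma$.*
3. *The differences $V_\gamma(\mathbf z)-V_\gamma(\mathbf z_{-\{i\}})$ lie in $[0,1]$ and sum to at most $V_\gamma(\mathbf z)$.*

**Proof** Two functions realising different patterns on $I$ differ by more than $\gamma$ at some $x_i$. No vector is within $\gamma/2$ of both, which proves 1.

A $\gamma$-pattern is also a pattern at every smaller scale. It remains one at slightly larger scales, because the finitely many inequalities involving $\gamma$ are strict. There are finitely many pairs $(T,I)$, so 2 follows.

For 3, note that $V_\gamma(\mathbf z_{-\{i\}})$ is the same maximum restricted to sets not containing $i$. The differences are therefore nonnegative. Let $I$ attain the maximum for $\mathbf z$, and let $\mathcal G$ be its family of patterns. If $i\notin I$ the difference is zero. If $i\in I$, every member of $\mathcal G_i$ is a pattern on $I\setminus\{i\}$, so the difference is at most $\log|\mathcal G|-\log|\mathcal G_i|\le1$. Now apply Lemma 2.4. ∎

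**Corollary 3.3 (Concentration on a Poisson Sample)** *Let $\mu(\gamma)=\mathbb EV_\gamma(\Pi)$. Then $\mathbb E a^{V_\gamma(\Pi)}\le e^{(a-1)\mu(\gamma)}$ for all $a>0$.*

**Proof** Take $n>\tau$ independent slots. Each holds a point drawn from $P$ with probability $\tau/n$ and is otherwise blank. Let $Z$ be the pattern entropy of the points present, and let $Z_i$ be its value when slot $i$ is made blank. By Lemma 3.2, Theorem 2.5 applies.

The probability that exactly $j$ points are present is at most $\tau^j/j!$ and tends to $\pi_j$ as $n\to\infty$. On that event $0\le Z\le j$. Dominated convergence gives $\mathbb EZ\to\mu(\gamma)$ and $\mathbb Ea^Z\to\mathbb Ea^{V_\gamma(\Pi)}$. ∎

Concentration will give the exact exponent for errors up to about $2U/m$. For larger errors we need the next proposition, whose bounds do not involve the size of the ground set. Its hypothesis compares each set only with its predecessors, which will allow the margin to depend on the data. The proof combines a linear independence argument in the tradition of Frankl and Pach [13] with random sampling in the manner of Clarkson and Shor [10].

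**Proposition 3.4 (Families with Few Traces on Complements)** *Let $u\ge0$, and let $T_1,\dots,T_N$ be distinct $k$-element subsets of $[n]$ such that*
$$|\{T_i\setminus T_j:i\le j\}|\le2^u\qquad\text{for every }j.$$
*Then $N\le2^{u+k}$. Moreover, for every $0<\rho\le1/2$,*
$$N\le\Big(2+\frac{4k\rho}{1-\rho}\Big)\rho^{-u}(1-\rho)^{-k}.\tag{2}$$

**Proof**

*Part 1.* Put $\mathcal T_j=\{T_1,\dots,T_j\}$ and $n_j(R)=|\{T\cap R:T\in\mathcal T_j\}|$ for $R\subseteq[n]$. The set $T\cap R$ is determined by $T\setminus T_j$ and $T\cap T_j\cap R$. Hence
$$n_j(R)\le2^{u+|T_j\cap R|}.\tag{3}$$
Taking $j=N$ and $R=[n]$ gives $N\le2^{u+k}$.

*Part 2.* For $Y\subseteq[n]$ let $\chi_Y(T)$ be $1$ if $T\cap Y=\emptyset$ and $0$ otherwise. We construct sets $Y_j\subseteq[n]\setminus T_j$ with $|Y_j|\le u$ such that, for every $j$, the functions $\chi_{Y_1},\dots,\chi_{Y_j}$ are linearly independent on $\mathcal T_j$.

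Suppose $Y_1,\dots,Y_{j-1}$ have been chosen. Let $W$ be the span of the corresponding functions in $\mathbb R^{\mathcal T_j}$. By their independence on $\mathcal T_{j-1}$, the only member of $W$ that vanishes on $\mathcal T_{j-1}$ is zero. The function $\chi_{[n]\setminus T_j}$ equals $1$ at $T_j$ and vanishes on $\mathcal T_{j-1}$, because the sets are distinct and of equal size. It therefore lies outside $W$. Choose $Y_j\subseteq[n]\setminus T_j$ minimal under inclusion subject to $\chi_{Y_j}\notin W$.

It remains to bound $|Y_j|$. For every $A\subseteq Y_j$, inclusion–exclusion gives
$$\mathbf 1\{T\cap Y_j=A\}=\sum_{C\subseteq A}(-1)^{|C|}\chi_{(Y_j\setminus A)\cup C}(T).$$
The term with $C=A$ lies outside $W$, and by minimality all the others lie in $W$. So the left side is not identically zero on $\mathcal T_j$. Thus $n_j(Y_j)=2^{|Y_j|}$, and (3) gives $|Y_j|\le u$.

*Part 3.* For $R\subseteq[n]$ and $0\le a\le k$, let
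$$J_a(R)=\{j:Y_j\subseteq R,\ |T_j\cap R|=a\}.$$
Suppose this set is nonempty, with largest element $j$. The functions $\chi_{Y_i}$ with $i\in J_a(R)$ are independent on $\mathcal T_j$, and they depend on $T$ only through $T\cap R$. By (3),
$$|J_a(R)|\le n_j(R)\le2^{u+a}.$$

Now let $R$ contain each element of $[n]$ independently with probability $2\rho$. Since $Y_j$ and $T_j$ are disjoint and $|Y_j|\le u$, taking expectations gives
$$N(2\rho)^u\binom ka(2\rho)^a(1-2\rho)^{k-a}\le2^{u+a}.$$
Equivalently, $N\rho^u(1-\rho)^k\Pr\{S=a\}\le1$, where $S$ is binomial with parameters $k$ and $\rho/(1-\rho)$. By Markov's inequality $\Pr\{S\le2\mathbb ES\}\ge1/2$, so some $a$ has $\Pr\{S=a\}\ge1/(4\mathbb ES+2)$. This proves (2). ∎

For integer $u$, the $k$-element subsets of $[k+u]$ satisfy the hypothesis. When $k\ge u\ge1$, this shows that (2) with $\rho=u/(k+u)$ is tight up to a polynomial factor.

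## 4 Covering Numbers on a Poisson Sample

Fix $u\ge0$ and $\epsilon>0$. Let $\Omega=\Omega(u,\epsilon)$ be the set of samples $\mathbf z$, of any length, for which there exist $f\in\mathcal F$ and $\gamma\ge0$ such that
$$f\text{ clears }\gamma\text{ on }\mathbf z,\qquad V_\gamma(\mathbf z)\le u,\qquad\mathrm{er}_P(f)\ge\epsilon.\tag{4}$$
Our task is to bound $P^m(\Omega)$. For $\gamma_0\in[0,\infty]$, let $\Omega_{\gamma_0}$ be the set of samples for which (4) holds with some $\gamma\ge\gamma_0$. Thus $\Omega_0=\Omega$ and $\Omega_\infty=\emptyset$.

For finite $\gamma_0$ and a sample $\mathbf z$ of length $n$, call $T\subseteq[n]$ *deletable* if there is a $\gamma\ge\gamma_0$ such that $T$ is a $\gamma$-pattern on $[n]$ and $V_\gamma(\mathbf z_{-T})\le u$. Let $D_k(\mathbf z)$ be the number of deletable sets of size $k$. The first assertion below is the ghost point argument of [14], adapted to our setting.

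**Lemma 4.1 (Deletable Sets)** *For all finite $\gamma_0$ and all $n,k\ge0$ the following hold.*

1. *$P^n(\Omega_{\gamma_0})\binom{n+k}k\epsilon^k\le\mathbb E_{\mathbf z\sim P^{n+k}}D_k(\mathbf z)$.*
2. *$\sum_kD_k(\mathbf z)\le2^{V_{\gamma_0}(\mathbf z)}$.*
3. *The number $N=D_k(\mathbf z)$ satisfies both bounds of Proposition 3.4.*

**Proof** Suppose the first $n$ points form a sample in $\Omega_{\gamma_0}$, as witnessed by $f$ and $\gamma$. If $f$ errs on each of the last $k$ points, their indices form a deletable set. By Fubini's theorem, these indices are deletable with probability at least $P^n(\Omega_{\gamma_0})\epsilon^k$. By symmetry the same holds for every set of $k$ indices, which proves 1.

Assertion 2 holds because every deletable set is a $\gamma_0$-pattern on the full index set.

For 3, list the deletable sets of size $k$ as $T_1,\dots,T_N$, with witnessing scales $\gamma_1\ge\dots\ge\gamma_N$. If $i\le j$, the function realising $T_i$ shows that $T_i\setminus T_j$ is a $\gamma_j$-pattern on the complement of $T_j$. There are at most $2^u$ such patterns, since $V_{\gamma_j}(\mathbf z_{-T_j})\le u$. ∎

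All margins can be handled at once by splitting them at one deterministic scale.

**Lemma 4.2 (Critical Scale)** *Let $\Pi$ be a Poisson sample and let $\lambda>0$. There is a $\gamma_0\in[0,\infty]$ such that*
$$\Pr\{\Pi\in\Omega\setminus\Omega_{\gamma_0}\}\le\rho^{-u}e^{-(1-\rho)\lambda}\qquad(0<\rho<1),\tag{5}$$
*and, if $\gamma_0$ is finite,*
$$\mathbb Ea^{V_{\gamma_0}(\Pi)}\le e^{(a-1)\lambda}\qquad(a\ge1).\tag{6}$$

**Proof** Let $\gamma_0=\inf\{\gamma\ge0:\mu(\gamma)\le\lambda\}$, with $\inf\emptyset=\infty$. By Lemma 3.2 and monotone convergence, $\mu$ is nonincreasing and right continuous. Hence $\mu(\gamma_0)\le\lambda$ when $\gamma_0$ is finite, and Corollary 3.3 gives (6).

For $\gamma<\gamma_0$ we have $\mu(\gamma)>\lambda$, so the same corollary gives
$$\Pr\{V_\gamma(\Pi)\le u\}\le\rho^{-u}\,\mathbb E\rho^{V_\gamma(\Pi)}\le\rho^{-u}e^{-(1-\rho)\lambda}.$$
These events increase with $\gamma$, and their union over $\gamma<\gamma_0$ contains the event in (5). ∎

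**Proposition 4.3 (Binomial Tail)** *If $m\ge1$ and $0\le u/m<\epsilon<1$, then*
$$P^m(\Omega)\le e\sqrt m\,(4u+2)\exp\big(-m\,\mathrm{kl}(u/m\,\|\,\epsilon)\big).$$

**Proof** The set $\Omega$ grows with $u$ and the bound is continuous in $u$, so we may assume $u>0$.

*Part 1.* We choose the parameters
$$q=\frac um,\qquad\rho=\frac{q(1-\epsilon)}{\epsilon(1-q)}\in(0,1),\qquad t=(1-\rho)\epsilon,\qquad\tau=\frac m{1-t}.$$
Direct calculation gives
$$1-t=\frac{1-\epsilon}{1-q},\qquad\tau\epsilon\rho=u,\qquad\rho^{-u}(1-t)^m=e^{-m\,\mathrm{kl}(q\|\epsilon)}.$$
Let $\Pi$ have intensity $\tau$. Since $m!\le e\sqrt m\,(m/e)^m$,
$$B:=\frac{\rho^{-u}e^{-\tau t}}{\pi_m}=\frac{m!\,e^m}{m^m}\,\rho^{-u}(1-t)^m\le e\sqrt m\,e^{-m\,\mathrm{kl}(q\|\epsilon)}.$$
It suffices to show that $P^m(\Omega)\le(4u+2)B$.

*Part 2.* Suppose $\rho>1/2$. Apply Lemma 4.2 with $\lambda=\tau\epsilon$, so that $(1-\rho)\lambda=\tau t$. The left side of (5) is at least $\pi_mP^m(\Omega\setminus\Omega_{\gamma_0})$. Hence $P^m(\Omega\setminus\Omega_{\gamma_0})\le B$, and we are done if $\gamma_0=\infty$.

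Otherwise put $\beta=\log(1/\rho)\in(0,1)$. By Lemma 4.1, $D_k$ is at most $2^{V_{\gamma_0}}$ and at most $2^{u+k}$. Therefore
$$D_k\le2^{(1-\beta)V_{\gamma_0}}\,2^{\beta(u+k)}=(2\rho)^{V_{\gamma_0}}\rho^{-u-k}.$$
Insert this in assertion 1 of Lemma 4.1 with $n=m$, multiply by $\pi_{m+k}\rho^k$, and sum over $k$. By (1) and (6),
$$P^m(\Omega_{\gamma_0})\,\pi_me^{\rho\lambda}\le\rho^{-u}\,\mathbb E(2\rho)^{V_{\gamma_0}(\Pi)}\le\rho^{-u}e^{(2\rho-1)\lambda}.$$
Thus $P^m(\Omega_{\gamma_0})\le B$, and $P^m(\Omega)\le2B$.

*Part 3.* Suppose $\rho\le1/2$. Take $\gamma_0=0$ and $k=\lfloor\tau t\rfloor$. Consecutive terms of the sequence $\binom{m+j}jt^j$ have ratio $(m+j)t/j$, which is at least one exactly when $j\le\tau t$. The sequence is therefore largest at $j=k$, and (1) gives
$$\binom{m+k}kt^k\ge\sum_{j\ge0}\pi_{m+j}\binom{m+j}jt^j=\pi_me^{\tau t}.$$
Also $k\rho/(1-\rho)\le\tau\epsilon\rho=u$. Assertions 1 and 3 of Lemma 4.1 now yield
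$$P^m(\Omega)\binom{m+k}k\epsilon^k\le(4u+2)\rho^{-u}(1-\rho)^{-k}.$$
Multiplying by $(1-\rho)^k$ and using the previous display gives $P^m(\Omega)\le(4u+2)B$. ∎

When $u$ is small compared with $m$, it is useful to remove the factor $\sqrt m$.

**Proposition 4.4 (A Tail Bound with Constant Prefactor)** *If $m\ge1$, $L>0$ and $m\epsilon=u+\sqrt{2uL}+2L$, then $P^m(\Omega)\le4e^{-L}$.*

**Proof** Apply Lemma 4.2 with intensity $\tau=m$ and $\lambda=u+\sqrt{2uL}+L$.

If $u>0$, put $s=\sqrt{2L/u}$, so that $\lambda/u=1+s+s^2/2\le e^s$. With $\rho=u/\lambda$, the right side of (5) is at most $e^{us+u-\lambda}=e^{-L}$. If $u=0$, the same bound follows by letting $\rho\to0$.

If $\gamma_0$ is finite, multiply assertion 1 of Lemma 4.1 by $\pi_{n+k}$ and sum over both $n$ and $k$. By (1), assertion 2 and (6),
$$\Pr\{\Pi\in\Omega_{\gamma_0}\}\,e^{m\epsilon}\le\mathbb E\sum_kD_k(\Pi)\le\mathbb E\,2^{V_{\gamma_0}(\Pi)}\le e^\lambda.$$
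Since $m\epsilon=\lambda+L$, we have $\Pr\{\Pi\in\Omega\}\le2e^{-L}$, whether or not $\gamma_0$ is finite.

Removing points from a sample preserves (4), by Lemma 3.2. So $P^n(\Omega)\ge P^m(\Omega)$ for $n\le m$. A Poisson variable with integer mean $m$ is at most $m$ with probability at least $1/2$ [18]. Hence $P^m(\Omega)\le2\Pr\{\Pi\in\Omega\}$. ∎

**Theorem 4.5 (Sharp Generalization Bounds via Observed Covering Numbers)** *Let $\mathcal F$ be a class of real valued functions and $P$ a distribution on $X\times\{-1,1\}$. Let $m\ge1$ and $0<\delta<1$. Each of the following bounds holds with probability at least $1-\delta$ over $\mathbf z\sim P^m$, simultaneously for all $\gamma\ge0$, all $f\in\mathcal F$ that clear $\gamma$ on $\mathbf z$, and all integers $U\ge V_\gamma(\mathbf z)$:*
$$\mathrm{er}_P(f)\le\overline{\mathrm{kl}}\left(\frac Um,\ \frac1m\ln\frac{6m^{5/2}}\delta\right),\tag{7}$$
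$$\mathrm{er}_P(f)\le\frac{U+\sqrt{2UL}+2L}m,\qquad\text{where }L=\ln\frac{4(U+1)(U+2)}\delta.\tag{8}$$
*In particular one may take $U=\lceil\log\mathcal N(\gamma/2,\mathcal F,\mathbf x)\rceil$ whenever this is finite.*

**Proof** The bound (7) is trivial for $U\ge m$. For $u=0,\dots,m-1$, apply Proposition 4.3 with $\epsilon$ equal to the right side of (7) at $U=u$. The total failure probability is at most
$$\frac{\delta\,e\sqrt m}{6m^{5/2}}\sum_{u=0}^{m-1}(4u+2)=\frac{2e}6\,\delta<\delta.$$
For (8), apply Proposition 4.4 to each integer $u\ge0$ and use $\sum_{u\ge0}\frac1{(u+1)(u+2)}=1$. The last assertion follows from Lemma 3.2. ∎

A coarser grid of values of $u$ gives the best possible second term.

**Corollary 4.6 (Two-Term Bound)** *With the same probability and the same quantifiers,*
$$m\,\mathrm{er}_P(f)\le U+(1+o(1))\sqrt{U\ln U}\qquad(U\ge2),$$
*where $o(1)$ depends only on $U$ and $\delta$, and tends to zero as $U\to\infty$ with $\delta$ fixed.*

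**Proof** For $j\ge0$ let $w_j=1/\log(j+2)-1/\log(j+3)$. These weights sum to one. Apply Proposition 4.4 with $u=j^2$ and $L=L_j=\ln(4/(\delta w_j))$, for each $j$. Outside an event of probability at most $\delta$, we obtain
$$m\,\mathrm{er}_P(f)\le j^2+j\sqrt{2L_j}+2L_j\qquad\text{for }j=\lceil\sqrt U\rceil.$$
Here $j^2\le U+2\sqrt U+1$ and $2L_j=(1+o(1))\ln U$. ∎

In comparison with Theorem 2.2, the coefficient of $U/m$ falls from more than $6\log(5em/U)\log(17m)$ to one, and the covering radius is four times as large. For example, let $m=10^4$ and $\delta=0.05$, and suppose $U=100$ at both scales. Theorem 2.2 then gives a number greater than $11$, whereas (8) gives $0.018$.

For a class of $\{-1,1\}$-valued functions we may take $\gamma=0$. The covering number is then the observed number of dichotomies, so the theorem also gives the sharp form of [20, Corollary 3.5].

## 5 Optimality of the Bounds

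In this section $x$ is uniform on $[0,1]$ and every label is $+1$. For an interval $R$, let $\mathcal F_R$ consist of the functions that equal $-1$ on $R\setminus W$ and $+1$ elsewhere, where $W$ ranges over the finite subsets of $R$. Every member has error equal to the length of $R$. On any sample, some member clears every $\gamma<1$. If $K$ sample points fall in $R$, then almost surely
$$\mathcal N(r,\mathcal F_R,\mathbf x)=2^K\qquad(0\le r<1).\tag{9}$$
Thus the logarithm of the covering number has exactly the distribution of a count of test errors.

**Proposition 5.1 (The Exponent is Optimal)** *For every integer $u$ with $0\le u/m<\epsilon<1$ there is a class for which*
$$P^m(\Omega(u,\epsilon))\ge\frac1{m+1}\exp\big(-m\,\mathrm{kl}(u/m\,\|\,\epsilon)\big).$$
*Moreover, suppose that a function $b(m,U,\delta)$ can replace the right side of (7) for all $\mathcal F$ and $P$, with $U=\lceil\log\mathcal N(\gamma/2,\mathcal F,\mathbf x)\rceil$. Then for $0\le U<m$ and $\delta<1/(m+1)$,*
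$$b(m,U,\delta)\ge\overline{\mathrm{kl}}\left(\frac Um,\ \frac1m\ln\frac1{(m+1)\delta}\right).\tag{10}$$

**Proof** Take $\mathcal F_R$ with $R$ of length $\epsilon$. Then $K$ is binomial, and $\Pr\{K=u\}\ge e^{-m\,\mathrm{kl}(u/m\|\epsilon)}/(m+1)$ by [12, Theorem 11.1.4]. Together with (9), this proves the first claim.

If (10) fails at $U=u$, choose $\epsilon$ strictly between $\max\{b(m,u,\delta),u/m\}$ and the right side of (10). The proposed bound is then violated whenever $K=u$, which has probability greater than $\delta$. ∎

By (9), the same lower bounds hold if the covering number is measured at any smaller scale, such as $\gamma/8$. At larger scales no nontrivial bound is possible.

**Proposition 5.2 (The Scale is Optimal)** *For every $c>1/2$ there are a class $\mathcal F$ and a $\gamma>0$ such that, on every sample, $\mathcal N(c\gamma,\mathcal F,\mathbf x)=1$ and some $f\in\mathcal F$ with $\mathrm{er}_P(f)=1$ clears $\gamma$.*

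**Proof** Choose $\eta>0$ and $\gamma<1$ with $(1+\eta)/2\le c\gamma$. In $\mathcal F_{[0,1]}$, replace the value $-1$ by $-\eta$. The constant $(1-\eta)/2$ is then within $c\gamma$ of every member. ∎

A single binomial count fluctuates by about $\sqrt U$. The extra factor $\sqrt{\ln U}$ in Corollary 4.6 is needed because the margin may be chosen after seeing the data.

**Proposition 5.3 (The Second Term is Optimal)** *Let $0<c<1$ and $\eta>0$. For all sufficiently large $n$ there are $m$ and $\mathcal F$ with the following property. With probability at least $1-\eta$, some $f\in\mathcal F$ clears some $\gamma>0$ for which $U=\lceil\log\mathcal N(\gamma/2,\mathcal F,\mathbf x)\rceil$ satisfies*
$$U\ge n\qquad\text{and}\qquad m\,\mathrm{er}_P(f)\ge U+c\sqrt{U\ln U}.$$

**Proof** Let $J=\lfloor\sqrt n/\ln n\rfloor$, and put $\lambda_j=n+j\sqrt n\ln n\in[n,2n]$ for $1\le j\le J$. For large $m$ choose disjoint intervals $R_j$ of length $\lambda_j/m$, and let $\mathcal F=\bigcup_j4^{-j}\mathcal F_{R_j}$. Let $K_j$ be the number of sample points in $R_j$.

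As $m\to\infty$ with $n$ fixed, $(K_1,\dots,K_J)$ converges in total variation to independent Poisson variables with means $\lambda_j$. Fix $c'\in(c,1)$. For these Poisson variables, each of the following events has probability tending to one as $n\to\infty$.

(a) *Every $j$ satisfies $|K_j-\lambda_j|<\frac12\sqrt n\ln n$.* By Bernstein's inequality, each index fails with probability at most $2e^{-c_0\ln^2n}$, where $c_0>0$ is a constant.

(b) *Some $j$ satisfies $K_j\le\lambda_j-c'\sqrt{\lambda_j\ln\lambda_j}$.* By Stirling's formula, $K_j$ takes each of the $\lfloor\sqrt n\rfloor$ integer values just below this threshold with probability at least $n^{-1/2-c'^2/2-o(1)}$, uniformly in $j$. So the indices succeed independently, each with probability at least $n^{-c'^2/2-o(1)}$. There are $J=n^{1/2-o(1)}$ of them.

Choose $n$, and then $m$, so that (a) and (b) both hold for the actual counts with probability at least $1-\eta$. Under (a) we have $n<K_1<\dots<K_J$. Take $j$ as in (b) and let $\gamma=4^{-j}/2$. Some $f\in4^{-j}\mathcal F_{R_j}$ clears $\gamma$.

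The zero vector covers all the classes with index greater than $j$ at radius $\gamma/2$. Therefore, almost surely,
$$2^{K_j}\le\mathcal N(\gamma/2,\mathcal F,\mathbf x)\le1+\sum_{i\le j}2^{K_i}\le2^{K_j+1}.$$
Thus $n\le U\le K_j+1\le\lambda_j$, and $m\,\mathrm{er}_P(f)=\lambda_j\ge U-1+c'\sqrt{U\ln U}$. This gives the claim for large $n$. ∎

## 6 Generalization Bounds from the Spectrum of a Gram Matrix

Let $\Phi$ be a measurable map from $X$ to a separable Hilbert space. Fix $\theta\in\mathbb R$, and let
$$\mathcal F=\{x\mapsto\langle w,\Phi(x)\rangle-\theta:\|w\|\le1\}.$$
In [20] the observed covering numbers of this class are estimated through entropy numbers of operators. Theorem 4.5 only asks for the pattern entropy, which can be bounded by a Fano-type argument.

**Theorem 6.1 (Generalization Bounds via the Gram Spectrum)** *Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $G=[\langle\Phi(x_i),\Phi(x_j)\rangle]_{i,j=1}^m$. For all $\gamma>0$ and $0<s\le m$,*
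$$V_\gamma(\mathbf z)\le s\log\frac{em}s+\frac12\sum_{j:\,\lambda_j>s\gamma^2/8}\log\frac{16\lambda_j}{s\gamma^2}.\tag{11}$$
*Hence Theorem 4.5 holds with $U$ equal to the ceiling of the right side, and both $s$ and $\gamma$ may be chosen after seeing the data.*

**Proof** Let $I$ attain the maximum in Definition 3.1, and let $T$ be a uniformly random $\gamma$-pattern on $I$. Its Shannon entropy in bits is $H(T)=V_\gamma(\mathbf z)$. Fix a weight vector $w_T$ realising each pattern, and put $v=(\langle w_T,\Phi(x_i)\rangle)_{i\le m}$. In an orthonormal eigenbasis $e_1,\dots,e_m$ of $G$ we can write $v=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, where $\sum_j\xi_j^2\le1$ by Bessel's inequality. Let $t_j=\mathbb E\xi_j^2$.

Put $b=s\gamma^2/8$ and let $k$ be the number of eigenvalues exceeding $b$. For $j\le k$ define
$$O_j=\sqrt{\lambda_j}\,\xi_j+\sqrt{b/k}\,g_j,$$
where the $g_j$ are standard Gaussians, independent of one another and of $T$. If $k=0$, the vector $O$ is empty and the sums over $j\le k$ vanish. The capacity bound for parallel Gaussian channels [12, Chapter 9] gives
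$$H(T)-H(T\mid O)\le\frac12\sum_{j\le k}\log\Big(1+\frac{kt_j\lambda_j}b\Big)\le\frac12\sum_{j\le k}\log\Big(\frac{\lambda_j}b(1+kt_j)\Big)\le\frac12\sum_{j\le k}\log\frac{2\lambda_j}b.$$
The last step uses $\sum_jt_j\le1$ and the inequality of arithmetic and geometric means. This accounts for the sum in (11).

Now let $\hat v=\sum_{j\le k}O_je_j$ and $\hat T=\{i\in I:y_i(\hat v_i-\theta)\le\gamma/2\}$. The noise and the omitted coordinates each contribute at most $b$ to $\mathbb E\|\hat v-v\|_2^2$. Every $i\in T\triangle\hat T$ has $|\hat v_i-v_i|>\gamma/2$. So the probabilities $p_i=\Pr\{i\in T\triangle\hat T\}$ sum to at most $8b/\gamma^2=s$. Since $p\log(e/p)$ is concave and increasing on $[0,1]$,
$$H(T\mid O)\le H(T\triangle\hat T)\le\sum_{i=1}^mp_i\log\frac e{p_i}\le s\log\frac{em}s.$$
Adding the two estimates proves (11). This inequality holds for every sample, so optimizing over $s$ requires no further union bound. ∎

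To compare with [20, Theorem 5.2], let $k^\star\ge2$ and $\mathfrak a=11051$ be as defined there, and take $s=8k^\star/(\mathfrak a\log(m+1))$. Only indices $j\le k^\star$ then enter (11), and its first term is below $k^\star/10$. A termwise comparison shows that our $U$ is no larger than the one in that theorem. It now enters the error bound with leading coefficient one.

Theorem 6.1 applies to every separating weight vector. We do not claim that it supersedes the radius–margin bounds of [14, 16], which use different information about the sample.

## 7 Conclusions

We have shown that, for classifiers which separate the training sample with a margin, each bit of observed covering number costs as much as one test error. The scale $\gamma/2$, the binomial exponent and the expansion $U+\sqrt{U\ln U}$ cannot be improved for general function classes.

Two questions remain. The upper and lower tail bounds differ by a polynomial factor, and we do not know whether Proposition 4.3 holds with the exact binomial tail on its right side. We have also assumed, as in [20], that every training point clears the margin. The exact exponent when some points violate the margin is not determined here.
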